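# The Valk-Jantzen Lemma Fails in a Finitely Presented Monoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Valk-Jantzen lemma computes a basis of an upward-closed set by asking which ideals meet it. Using Angluin's L\* algorithm, Aristote extended it to finitely generated quasi-ordered monoids whose unit is a least element. We ask whether it holds in every finitely generated well quasi-ordered monoid, and show that it does not. There is a finitely presented counterexample on two generators, in which the lemma fails for every representation of ideals with decidable membership. In contrast, L\* learns upward-closed sets in every finitely presented well quasi-ordered monoid if queries need not be directed.

With the same tools, we prove that deciding whether a finite string rewriting system generates a well quasi-order is $\Pi^1_1$-complete. Such well quasi-orders need not be better quasi-orders, and their maximal order types are cofinal in the computable ordinals.

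## 1 Introduction

#### The Valk-Jantzen lemma for monoids

A sequence $x_1,x_2,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. A *well quasi-order (WQO)* is a quasi-order with no infinite bad sequence. Every upward-closed subset $U$ of a WQO has a finite *basis*, that is, a finite set $B$ with $U={\uparrow}B$. An *ideal* is a non-empty downward-closed set that contains an upper bound of any two of its elements.

Valk and Jantzen [18] showed that a basis of an upward-closed $U\subseteq\mathbb N^k$ can be computed from an oracle that tells whether $U$ meets a given ideal. Goubault-Larrecq [8] extended this to the effective WQOs in which the complement of ${\uparrow}B$ can be effectively decomposed into ideals. Words under the subword ordering are an example, and their ideals are described by regular expressions called $*$-products. Aristote recently derived this case from Angluin's algorithm L\* [1], and transferred it to monoids.

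**Theorem 1** ([2, Section 5]). *Let $M$ be a monoid with a quasi-order, and let $\Sigma$ be a finite alphabet. Let $e_M:\Sigma^*\to M$ be a computable surjective morphism that is monotone for the subword ordering. The ideals of $M$ are the sets ${\downarrow}e_M[P]$, where $P$ is a $*$-product. A finite basis of an upward-closed $U\subseteq M$ is computable from an oracle that tells which of these ideals meet $U$.*

This theorem does not assume that the order is decidable, or that complements can be decomposed. It therefore suggests that finite generation could replace the usual effectiveness hypotheses.

#### Compatible well quasi-orders

A quasi-order $\preceq$ on a monoid is *compatible* if $u\preceq v$ implies $xuy\preceq xvy$. For a compatible order, the monotonicity hypothesis of Theorem 1 says that the unit is a least element. This excludes, for instance, orders that count modulo an integer, and gap embeddings. Yet L\* only needs its target to be regular, and regularity holds far more generally.

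**Theorem 2** (Ehrenfeucht, Haussler and Rozenberg [5]). *A language over a finite alphabet is regular if and only if it is upward-closed for some compatible WQO on words.*

This leads to our question: *does the Valk-Jantzen lemma hold in every finitely generated monoid with a compatible WQO?*

Pulling an order back along a surjection $\Sigma^*\to M$ preserves its upward-closed sets and its ideals, so we work directly on $\Sigma^*$. The most favourable case is that of an order given by finitely many inequalities. A *presentation* is a finite alphabet $\Sigma$ with a finite set of rules $\ell\to r$, where $\ell,r\in\Sigma^*$. We write $x\ell y\to xry$ for a rewriting step, and put
$$v\preceq u\iff u\to^* v .$$
Thus **rewriting goes downwards**. The presentation is *well* if $\preceq$ is a WQO. For example, the rules $\sigma\to\varepsilon$, for $\sigma\in\Sigma$, present the subword ordering.

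Well presentations have mostly been studied for rules of restricted shapes, written in the opposite direction. They are characterized for insertion rules in [5], and for non-erasing context-free rules in [3]. Klíma and Kolegar [12] decide the property for the orders that come from a morphism onto a finite ordered semigroup. We know of no earlier work on the Valk-Jantzen lemma for arbitrary well presentations, or on the exact complexity of recognizing them.

#### Structure and contributions

In Section 2 we show that the automata-theoretic half of Aristote's argument survives: L\* learns $U$ from an oracle that tells whether $U$ meets a given regular language (Theorem 4). Section 3 introduces a format of presentations used in the rest of the paper.

Section 4 contains our main result (Theorem 10). There is a well presentation on two letters for which no algorithm learns upward-closed sets from ideal queries. The obstruction does not depend on how ideals are written, because it is the *number* of necessary queries that has no computable bound.

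In Section 5 we show how far well presentations can be from the subword ordering (Theorem 14). Recognizing them is $\Pi^1_1$-complete, their maximal order types exceed any given computable ordinal, and their ideals can form infinite antichains.

We freely use Dickson's lemma, Higman's lemma [10], and the closure of WQOs under finite unions and products. We also use that every infinite sequence in a WQO has an infinite non-decreasing subsequence.

## 2 Learning from regular queries

In this section $\preceq$ is a computably enumerable compatible WQO on $\Sigma^*$, such as the order of a well presentation.

Equivalence queries are answered in [2] by listing paths in an automaton that is acyclic up to loops. Our automata can have cycles, and we use the following lemma instead. For decidable orders, a computation of this kind underlies the inclusion algorithms of Ganty, Ranzato and Valero [7].

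**Lemma 3.** *From an automaton for a regular language $L$, one can compute a finite $F\subseteq L$ such that $L\subseteq{\uparrow}F$.*

*Proof.* Let $h$ be the morphism onto the transition monoid of the automaton. Call $w$ *reducible* if $w=xuy$ and there is a word $v\preceq u$ with $|v|<|u|$ and $h(v)=h(u)$. Then $xvy$ is shorter than $w$, lies below $w$, and belongs to $L$ if $w$ does.

Only finitely many words are irreducible. Otherwise, infinitely many of them would have the same image under $h$ and strictly increasing lengths, and they would form a bad sequence. Hence for some $n$ all words of length $n$ are reducible. Reducibility is semi-decidable, so we can find such an $n$ by dovetailing. All longer words are reducible too. By induction on length, we may take for $F$ the set of words of $L$ shorter than $n$. ∎

**Theorem 4** (learning from regular queries). *Let $U$ be upward-closed. Given an oracle that tells whether $U$ meets a given regular language, one can compute the minimal automaton of $U$ and a finite basis of $U$.*

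*Proof.* The set $U$ is regular by Theorem 2, so it suffices to answer the membership and equivalence queries of L\*. For membership of $w$, ask whether $U$ meets $\{w\}$.

For a hypothesis $H$, compute $F\subseteq H$ by Lemma 3. A word of $F$ outside $U$ is a counterexample. If there is none, then $H\subseteq{\uparrow}F\subseteq U$, and we ask whether $U$ meets the complement of $H$. If it does, enumeration with membership queries finds a counterexample. If it does not, then $U=H={\uparrow}F$. ∎

**Corollary 5.** *Given a well presentation and a regular language $L$, one can compute an automaton for ${\uparrow}L$. In particular, the order is decidable.*

*Proof.* Search for a deterministic automaton whose language $H$ satisfies three conditions: it contains $L$, it is upward-closed, and the set $F$ that Lemma 3 gives for $H$ lies in ${\uparrow}L$. These conditions hold exactly when $H={\uparrow}L$, and such an automaton exists by Theorem 2.

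The first condition is decidable and the third is semi-decidable. The second is also decidable. It says that, for each rule $\ell\to r$ and each reachable state $q$, every word accepted from $q\cdot r$ is accepted from $q\cdot\ell$. ∎

The decidability of the order is an instance of McKinsey's argument [15]. Another sufficient condition for closures to be effectively regular is given in [11].

An upward-closed set meets $L$ if and only if it meets ${\downarrow}L$. The only difference between Theorem 4 and a Valk-Jantzen lemma is therefore that ${\downarrow}L$ need not be an ideal.

## 3 Block presentations

It is routine to simulate a machine by rewriting. The difficulty here is that *all* words must be well quasi-ordered, including those that contain many heads or forged computations. The following format disposes of the ill-formed words. Forged computations will be handled in each construction.

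**Definition 6** (block presentation). Let $\Sigma$ be the disjoint union of $\{\#,\top\}$, a finite non-empty set $Q$ of *states*, and two finite sets $X$ and $Y$ of *tokens*. A *block* is obtained by inserting one state anywhere in a word of $X^*Y^*$. A *configuration* is a word $\#B_1\#\cdots\#B_m\#$, where $m\ge1$ and the $B_i$ are blocks.

A *block presentation* consists of:

- the *losses* $t\to\varepsilon$, for $t\in X\cup Y$;
- the rules that rewrite $\#\#$, $qq'$, $yx$ and $yqx$ to $\top$, for $q,q'\in Q$, $x\in X$ and $y\in Y$;
- the rules $\sigma\top\to\top$, $\top\sigma\to\top$, $\top\to\sigma\top$ and $\top\to\varepsilon$, for $\sigma\in\Sigma$;
- finitely many further rules, with non-empty left-hand sides, that turn configurations into configurations.

The second and third groups of rules never apply to a configuration. The configurations thus form a downward-closed set.

**Lemma 7.** *A block presentation is well if it has no infinite bad sequence of configurations whose numbers of blocks strictly increase.*

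*Proof.* Suppose that a word is not a factor of any configuration. Then it contains $\top$, or losses turn it into a word that contains $\#\#$, $qq'$, $yx$ or $yqx$. So it rewrites to every word, and cannot occur in a bad sequence after the first position.

Every other word has the form $u$, $u\#v$ or $uCv$, where $C$ is a configuration, and each of $u,v$ consists of tokens and at most one state. By Higman's lemma, losses alone well quasi-order such words $u,v$. It therefore suffices that the configurations be well quasi-ordered. For a fixed number of blocks, this again follows from losses and Higman's lemma. ∎

**Lemma 8** (two letters suffice). *From a block presentation on $\Sigma$, one can compute a presentation on $\{0,1\}$ and a morphism $c:\Sigma^*\to\{0,1\}^*$ that is an injective order embedding with downward-closed image. One presentation is well if and only if the other is.*

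*Proof.* Let $\Sigma=\{\sigma_1,\dots,\sigma_k\}$ and $c(\sigma_i)=10^i1$. Take the rule $c(\ell)\to c(r)$ for each original rule $\ell\to r$. Put $Z=111$ and add, for $b\in\{0,1\}$, the rules
$$010\to Z,\quad 0^{k+1}\to Z,\quad bZ\to Z,\quad Zb\to Z,\quad Z\to bZ,\quad Z\to\varepsilon .$$
No added rule applies to a word $c(w)$, and every occurrence of $c(\ell)$ in $c(w)$ comes from an occurrence of $\ell$ in $w$. This proves the claims about $c$. In particular, the original presentation is well if the new one is.

Conversely, a binary word that contains $111$, $010$ or $0^{k+1}$ rewrites to every word. Every other binary word has the form $u\,c(w)\,v$ with $|u|,|v|\le k+2$. So the new presentation is well if the original one is. ∎

## 4 A monoid without a Valk-Jantzen lemma

To refute the lemma, we must say how ideals may be submitted to the oracle. We require only that the oracle can be simulated when a basis of $U$ is already known.

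**Definition 9.** A *naming* is a set of strings, each denoting an ideal, with an algorithm that decides whether a given word belongs to the ideal denoted by a given name. A *learner* for a naming is an oracle algorithm that, for every upward-closed $U$, asks finitely many times whether $U$ meets a named ideal and then outputs a basis of $U$.

We do not require that names be enumerable, or that inclusion of ideals be decidable. For example, take a well presentation, and let a regular language $L$ name ${\downarrow}L$ whenever this set is an ideal. This is a naming by Corollary 5, since $w\in{\downarrow}L$ if and only if $L$ meets ${\uparrow}w$. It names every ideal by Theorem 2, and it extends the naming by $*$-products.

**Theorem 10** (failure of the Valk-Jantzen lemma). *There is a well presentation on two letters for which no naming has a learner.*

We construct a block presentation in which blocks can be deleted, at the price of a debt. There are three ways to settle the debt. Along any infinite sequence one of them becomes available, and this makes the order a WQO. But an uncomputably large family of configurations can use none of them.

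#### The presentation

Fix a deterministic Turing machine $\mathcal M$ with a one-way infinite tape. On input $e\in\mathbb N$, it starts on a left end marker, followed by $1^e$ and then blanks. Let $s(e)\in\mathbb N\cup\{\infty\}$ be the number of initially blank cells that it visits. Choose $\mathcal M$ so that its halting problem is undecidable, and so that it halts exactly when $s(e)<\infty$. The latter is arranged by maintaining a step counter.

The set $X$ has one token for each tape symbol. The set $Y$ has one *active* token for each tape symbol, and one *dormant* token. The *size* of a block is the pair formed by its numbers of $X$-tokens and of $Y$-tokens.

The states are $f$ (free), $d$ (debtor), and the states of two programs, Grow and Halt. These programs have disjoint sets of states, with initial states $g$ and $h$ respectively. Below, $q$ is any state, $x$ is any token of $X$, and $t,t'$ are tokens that lie both in $X$ or both in $Y$.

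- **(F)** $\quad ft\to t'f,\qquad tf\to ft',\qquad f\to q$.
- **(D)** $\quad q\to d,\qquad dt\to td,\qquad td\to dt,\qquad d\#q\#\to d\#,\qquad d\#d\to d\#f$.
- **(E)** $\quad dx\to f,\qquad d\to g,\qquad d\to h$.

By (F), a block in state $f$ can become any block of the same size. The rules (E) are the three ways to settle a debt.

In both programs, a state acts as a Turing machine head. It can inspect an adjacent letter, step over a token, and relabel a token within $X$ or within $Y$. The programs neither create nor erase letters.

**Grow** works inside one block. It first sweeps the block and makes every $Y$-token dormant. It then performs any number of *rounds*, each consisting of three steps.

1. Write $1$ on each $X$-token and a blank on each active $Y$-token.
2. Run $\mathcal M$ from its initial state on these tokens, using the left $\#$ as end marker.
3. As soon as $\mathcal M$ reaches a dormant token, make that token active and end the round.

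If $\mathcal M$ halts or reaches the right $\#$, the program is stuck. Instead of starting a round, the program may *quit*: it sweeps the whole block, and enters state $f$ if it meets no dormant token. Restarting the computation at each new cell is the standard way to protect it against losses; see Mayr [14].

**Halt** writes $1$ on the $X$-tokens of the block where it starts, called its *home*, and runs $\mathcal M$ once. These tokens are the input cells. Each further tape cell is stored in the state of a further block to the right, called a *cell block*. All other tokens are skipped. The home and its cell blocks form a *territory*, which is initially the home alone.

A state of Halt records whether its block is a home or a cell block, whether it is the last block of its territory, and whether it holds the control. States without the control move freely over tokens, so neighbouring states can always meet at a $\#$.

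When $\mathcal M$ needs a new cell, the last block *recruits* its right neighbour, provided that this neighbour is in state $f$. When $\mathcal M$ halts, the control walks to the last block and then back. Each cell block that it leaves on the way back enters state $f$, and its left neighbour becomes the last block. Finally the home enters state $f$.

Consequently, each rule of Halt that involves two blocks has the form $q\#q'\to r\#r'$, where $q$ is a state of Halt and one of the following holds:

- $q$ is not last, and $q'$ is the state of a cell block;
- $q$ is last and holds the control, $q'=f$, and the rule is a recruitment.

This completes the presentation. On configurations, no rule creates a block or increases either component of the size of a block.

#### The proof

**Lemma 11.** *Consider a block of a configuration that has $e$ tokens from $X$.*

1. *If it is in state $g$ and $s(e)=\infty$, then it can reach state $f$ with its size unchanged.*
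2. *If it is in state $h$, $s(e)<\infty$, and it is followed by $s(e)$ blocks in state $f$, then it and these blocks can all reach state $f$ with their sizes unchanged.*
3. *Consider a derivation in which $d$ never occurs and no $X$-token is lost. If the block starts in $g$ and later leaves Grow, then it has at most $s(e)$ tokens from $Y$ when it leaves. If it starts in $h$ and later leaves Halt, then at least $s(e)$ blocks follow it.*

*Proof.* For (1), perform rounds without losses until all $Y$-tokens are active, and then quit. For (2), run Halt without losses.

For (3), consider Grow first. After the initial sweep there are no active tokens, and from then on the active tokens precede the dormant ones. We show that their number never exceeds $s(e)$. Suppose that a round starts with $k\le s(e)$ active tokens. If one of them is lost during the round, the round ends with at most $k$. Otherwise the round simulates $\mathcal M$ faithfully. It then ends only if $\mathcal M$ visits a $(k+1)$-th blank cell, in which case $k+1\le s(e)$. Without $d$, the block can leave Grow only by quitting, and at that moment all its $Y$-tokens are active.

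Now consider Halt. Without $d$, the only rules that involve two blocks are those of Halt. None of them applies across the left border of the territory, since $q'$ is never the state of a home. Across the right border, only a recruitment by the territory itself applies. Losses of $Y$-tokens do not affect the simulation, which is therefore faithful. So the home leaves Halt only after $s(e)$ blocks have been recruited. ∎

**Proposition 12.** *This presentation is well.*

*Proof.* We use Lemma 7. Let $C_1,C_2,\dots$ be configurations with strictly increasing numbers of blocks. By the lemmas of Dickson and Higman, we may pass to a subsequence with the following property. For all $i<j$, there is a strictly increasing map from the blocks of $C_i$ to those of $C_j$ that sends the first block to the first block, and sends each block to one of componentwise greater or equal size.

Given $i<j$, rewrite $C_j$ as follows. Put every block in state $d$. Use losses to remove all tokens from the blocks outside the image of the map, and to reduce the other blocks to the sizes they have in $C_i$. Delete the former blocks, which is possible because the first block is kept. Then apply $d\#d\to d\#f$ from right to left.

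The result has the same sequence of sizes as $C_i$. Its first block is in state $d$ and all others are in state $f$. If the first block can also be brought to state $f$, then (F) produces $C_i$. Let $e_i$ be the number of $X$-tokens in the first block of $C_i$. There are three cases.

- Suppose $e_i<e_j$ for some $i<j$. In the derivation above, keep one extra $X$-token in the first block, and spend it on the rule $dx\to f$.
- Suppose all $e_i$ equal $e$, and $s(e)=\infty$. Use $d\to g$ and Lemma 11(1), for any $i<j$.
- Suppose all $e_i$ equal $e$, and $s(e)<\infty$. Choose $i<j$ such that $C_i$ has more than $s(e)$ blocks. Use $d\to h$ and Lemma 11(2).

In each case $C_j\to^*C_i$, so the sequence is not bad. ∎

Let $D_e$ be the set of configurations in which every block has at most $e$ tokens from $X$. This set is downward-closed, and an automaton for it is computable from $e$.

**Proposition 13.** *If $s(e)<\infty$, then $D_e$ is not a union of fewer than $s(e)$ ideals.*

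*Proof.* Fix $x\in X$ and $y\in Y$. For $1\le m\le s(e)$, let
$$W_m=\#\bigl(f\,x^e\,y^{s(e)+1}\,\#\bigr)^m\in D_e .$$
We claim that if $C\in D_e$ and $C\to^*W_m$, then $C$ has exactly $m$ blocks. It follows that no two of the $W_m$ have a common upper bound in $D_e$, which proves the proposition.

Suppose instead that the derivation deletes a block. Then $d$ occurs in it. Let $C'$ be the last configuration that contains $d$. As $W_m$ does not contain $d$, there is a next step, and this step must use a rule (E).

From $C'$ on, no block is deleted. Sizes never increase, and $C'\in D_e$. So from $C'$ on there are exactly $m$ blocks, and each has exactly $e$ tokens from $X$ and more than $s(e)$ tokens from $Y$.

In particular the rule is not $dx\to f$. So some block enters state $g$ or $h$, and it must later leave the corresponding program. Lemma 11(3) applies to the rest of the derivation. For $g$, it leaves that block with at most $s(e)$ tokens from $Y$. For $h$, it gives $m\ge s(e)+1$. Both are contradictions. ∎

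*Proof of Theorem 10.* Apply Lemma 8 to the presentation above. The resulting presentation on two letters is well by Proposition 12. Suppose that it has a learner for some naming.

The set $c(D_e)$ is downward-closed and order-isomorphic to $D_e$. Its complement $U_e$ is effectively regular, so Lemma 3 computes a basis $B_e$ of $U_e$. An ideal meets $U_e$ if and only if it contains a word of $B_e$. We can therefore simulate the learner on $U_e$, and compute the number $k(e)$ of its queries.

The ideals that receive a negative answer are contained in $c(D_e)$. They also cover it. Indeed, if some $w\in c(D_e)$ belonged to none of them, then the different set $U_e\cup{\uparrow}w$ would give the same answers, and hence the same output.

By Proposition 13, it follows that $s(e)\le k(e)$ whenever $s(e)$ is finite. We can now decide whether $\mathcal M$ halts on $e$, by running it until it halts or visits more than $k(e)$ blank cells. This contradicts the choice of $\mathcal M$. ∎

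The proof still applies if the learner is given $B_e$ in advance and only has to confirm that $U={\uparrow}B_e$.

It was known that operations on ideals can lose their effectiveness when an order is extended [9, Section 5]. Theorem 1 shows that this alone does not destroy the Valk-Jantzen lemma, because a redundant cover by ideals can still be computed. In our example, even the size of such a cover has no computable bound.

## 5 Recognizing well presentations

The *maximal order type* of a WQO is the rank of its tree of finite bad sequences [4, 13]. A monoid as in Theorem 1, with $k\ge1$ generators, has maximal order type at most $\omega^{\omega^{k-1}}$ [4]. Its ideals are well quasi-ordered by inclusion, by Higman's lemma applied to $*$-products. Neither restriction holds for well presentations.

**Theorem 14.** *For presentations on two letters, the following hold.*

1. *Being well is $\Pi^1_1$-complete.*
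2. *The maximal order types of well presentations are computable ordinals, and they exceed any given computable ordinal.*
3. *Some well presentation has an infinite antichain of ideals. In particular, its order is not a better quasi-order.*

We reduce from the well-foundedness of computably enumerable relations, which is $\Pi^1_1$-complete [17, Chapter 16]. Well-foundedness is also the source of the $\Pi^1_1$-hardness results for term rewriting in [6].

Let $\sqsubset$ be a computably enumerable relation on $\mathbb N$, and let $\pi(m)$ be the exponent of $2$ in a positive integer $m$. Write $m\rhd m'$ if $m<m'$ and the pair $\pi(m')\sqsubset\pi(m)$ is enumerated within $m'$ steps. A *chain* is a sequence $m_1\rhd m_2\rhd\cdots$ of positive integers.

Applying $\pi$ to a chain gives a $\sqsubset$-descending sequence. Conversely, every descending sequence lifts to a chain, one term at a time, because $\pi$ takes each value infinitely often. So there is an infinite chain if and only if $\sqsubset$ is not well-founded. Moreover, $\rhd$ is decidable in space $O(m+m')$.

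#### The presentation

We use a block presentation with $X=\varnothing$ and $Y=\{a\}$, and with the rules $qa\to aq$ and $aq\to qa$ for every state $q$. Up to these rules, a block consists of a state and a *load*, which is its number of tokens.

A state consists of a *kind* and two *track cells*. The kinds are plain, meter, stop and open. Stop and open blocks are called *marked*. The following rules leave the track cells unchanged, except where they choose a whole state.

- **(M1)** A plain block of load $0$ may become a meter.
- **(M2)** A meter may absorb an unmarked right neighbour of load $0$, and gain one token: $q\#q'\#\to aq\#$.
- **(M3)** A meter may take any state.
- **(O1)** An open block may become a stop block.
- **(O2)** For $q$ open and any $q'$, we have $q\#q'\#\to q\#$, $\;q\#\to q\#q'\#\;$ and $\;q\#q'\to q\#aq'$.

Together with losses, these rules have two consequences.

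- **(A)** Any $k+1$ or more consecutive unmarked blocks can be rewritten into a single block with load $k$ and any state.
- **(B)** The blocks to the right of an open block can be replaced by any sequence of blocks.

Property (A) imitates Rado's order [16]: a long run dominates short runs, but only those of bounded load.

An *entry* is a marked block together with the unmarked blocks between it and the next marked block. That next marked block is the *terminator* of the entry. The *length* of an entry is its number of blocks. We now add rules that open a terminator when two consecutive lengths violate $\rhd$.

Link the track cells as follows. If the next block is unmarked, then the first and second cells of a block are followed by the first and second cells of the next block. If the next block is marked, then the first cell is followed by the *second* cell of the next block, and the second cell is called *final*. The first cell of a marked block is called *initial*.

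For consecutive entries $E$ and $E'$, this gives a *tape* from an initial cell to a final cell. It consists of the first cells of $E$, followed by the second cells of $E'$. Different tapes are disjoint.

Let $\mathcal L$ be a deterministic linear bounded automaton that sees which track it is on, and whether it is on an initial cell. Started on the final cell of a blank tape whose entries have lengths $m$ and $m'$, it accepts if and only if $m\rhd m'$ *fails*. It accepts with its head on the initial cell. Such an automaton is computable from an index of $\sqsubset$.

A track cell holds a work symbol of $\mathcal L$, a *head* (a work symbol with a state of $\mathcal L$), a *sweeper*, or a *writer*. Each of the following rules involves at most two adjacent blocks.

- **(T1)** An initial cell may be overwritten by a sweeper.
- **(T2)** A sweeper may move to the next cell, overwriting it and leaving a blank behind. On a final cell, it may become the initial head of $\mathcal L$, reading a blank.
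- **(T3)** A head performs the steps of $\mathcal L$, but moves only onto cells that hold a work symbol alone. An accepting head on an initial cell may become a writer.
- **(T4)** A writer may move to the next cell, overwriting it and leaving any content behind. On a final cell, it may be replaced by any content, and the next block then becomes open.

#### The proof

**Lemma 15.** *Let $E$ and $E'$ be consecutive entries, of lengths $m$ and $m'$.*

1. *If $m\rhd m'$ fails, then the terminator of $E'$ can be made open with no other change, whatever the tape contains.*
2. *If $m\rhd m'$ and the tape is initially blank, then the rules (T1)–(T4) never produce a writer on it.*

*Proof.* For (1), sweep the tape, run $\mathcal L$, and let the writer restore the original contents.

For (2), each rule preserves the following invariant.

- The tape has no writer and at most one head.
- Every cell to the left of a sweeper is blank or holds a sweeper.
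- If there is a head, it lies to the right of all sweepers, and the cells to the right of all sweepers agree with some configuration in the run of $\mathcal L$ on the blank tape.

Indeed, a head cannot move onto a sweeper, and a sweeper that reaches the head erases it. When a sweeper is on the final cell, all other cells hold blanks or sweepers, so the new head starts a correct run. Since this run does not accept, no writer appears. ∎

**Proposition 16.** *If there is no infinite chain, then the presentation is well.*

*Proof.* We use Lemma 7. Let $C_1,C_2,\dots$ have strictly increasing numbers of blocks. By diagonal extraction, we may assume that there are states $q_1,q_2,\dots$ such that the first $n$ blocks of $C_n$ have states $q_1,\dots,q_n$.

*Case 1: infinitely many $q_n$ are marked.* The lengths of the entries of $q_1q_2\cdots$ do not form a chain, so two consecutive entries violate $\rhd$. Let $r$ be the position of the terminator of the second one. By Dickson's lemma, there are $r\le i<j$ such that each of the first $r$ loads of $C_i$ is at most the corresponding load of $C_j$.

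In $C_j$, open block $r$ by Lemma 15(1). Use (B) to replace the later blocks by those of $C_i$. Apply (O1) if necessary, and lose the surplus tokens. This gives $C_i$.

*Case 2: for some $r$, no $q_n$ with $n>r$ is marked.* For $n>r$, split $C_n$ into its first $r$ blocks, a maximal run $R_n$ of unmarked blocks, and a remainder $S_n$. The runs $R_n$ are non-empty and their lengths tend to infinity. Pass to a subsequence along which the first $r$ loads are non-decreasing, and $S_n$ is either always empty or never empty. Fix $i$, and take $j>i$ with $R_j$ sufficiently long.

If the remainders are empty, cut $R_j$ into as many long intervals as $R_i$ has blocks. By (A), these intervals can be rewritten into $R_i$.

Otherwise, use one more interval, and rewrite it into the first block of $S_i$, but with kind open. Use (B) to produce the rest of $S_i$, and apply (O1) if necessary.

In both situations, losses in the first $r$ blocks complete a derivation $C_j\to^*C_i$. ∎

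For a finite chain $\mu=(m_1,\dots,m_s)$, let $C(\mu,k)$ be the configuration that consists of entries of lengths $m_1,\dots,m_s$ and a final terminator. Its $s+1$ marked blocks are stop blocks, and its other blocks are plain. All its track cells are blank, and all its loads equal $k$.

The next proposition says that shortening an entry leaves a permanent trace, namely a block of small load.

**Proposition 17.** *Let $1\le r\le s$. Suppose that $C(\mu,k)\to^*C'$, and that all loads of $C'$ are at least $m_r$. Then $C'$ begins with entries of lengths $m_1,\dots,m_r$. If $r<s$, then $C'$ also has at least $r+2$ marked blocks.*

*Proof.* The first block stays marked throughout. Let $i$ be the least index in $\{1,\dots,r\}$ such that the derivation applies (M1) to a block with exactly $i$ marked blocks on its left. If there is no such index, put $i=r+1$. Let $P$ be the prefix of $C(\mu,k)$ that ends with its $i$-th marked block.

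*The sequence of kinds of $P$ never changes.* Until the first change, $P$ has no meter and no open block, and (M1) is not applied in it. So the first change would be an application of (T4) that opens a block of $P$. This requires a writer on a second cell of the $j$-th entry, for some $j<i$. For $j=1$, these cells are not linked to any initial cell, so they stay blank. For $j\ge2$, we have $m_{j-1}\rhd m_j$, and Lemma 15(2) excludes a writer.

*We have $i=r+1$.* Suppose that $i\le r$. At each moment, let $S$ consist of the blocks after $P$, up to and including the next marked block. Initially $|S|=m_i$. Call a block of $S$ *light* if its load is at most $m_i-|S|$.

No block to the left of a block of $S$ is open. Hence (O2) never inserts, deletes or loads a block of $S$. Marked blocks never become unmarked, so $S$ remains defined and $|S|$ never increases.

We claim that every meter in $S$ is light, and that $S$ contains a light block from the first application of (M1) in $S$ onwards. Only three rules need to be checked.

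- Rule (M1) creates a meter of load $0$, which is light.
- Rule (M2) increases the load of a light meter by one and decreases $|S|$ by one. So this meter stays light, as do all other surviving light blocks.
- Rule (M3) preserves the load of a light meter. If the meter becomes marked, it is the new last block of $S$. In either case it remains a light block of $S$.

Thus $C'$ has a block of load less than $m_i\le m_r$, a contradiction.

So $P$ contains the first $r$ entries and the first $r+1$ marked blocks, which proves the first assertion. If $r<s$, there is initially a marked block after $P$. A marked block can be deleted only by an open left neighbour, which is itself a marked block after $P$. So such a block exists at all times. ∎

*Proof of Theorem 14.* By Lemma 8, the lower bounds and the example may be established for block presentations.

For a finite or infinite chain $m_1\rhd m_2\rhd\cdots$, put $C_r=C((m_1,\dots,m_r),m_r)$. This configuration has exactly $r+1$ marked blocks. By Proposition 17, $C_s$ does not rewrite to $C_r$ when $r<s$. So $C_1,C_2,\dots$ is a bad sequence.

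(1) Together with Proposition 16, this shows that the presentation is well if and only if $\sqsubset$ is well-founded. The presentation is computable from an index of $\sqsubset$, which gives hardness. The definition of a WQO is a $\Pi^1_1$ statement, since $\to^*$ is computably enumerable.

(2) By Corollary 5, the tree of bad sequences of a well presentation is computable. Its rank is therefore a computable ordinal.

Conversely, let $\sqsubset$ be a computable strict well-order of type $\alpha$. Its tree of finite descending sequences has rank $\alpha$. Lift these sequences to chains, always choosing the least suitable next integer, and map the chains to bad sequences as above. The resulting map preserves proper prefixes. So the maximal order type is at least $\alpha$.

(3) Take $\sqsubset$ empty. For $m\ge1$, the set $I_m={\downarrow}\{C((m),k)\mid k\in\mathbb N\}$ is an ideal, as it is the downward closure of an increasing sequence. For $m\ne m'$, the configuration $C((m'),m)$ belongs to $I_{m'}$. By Proposition 17 with $r=s=1$, it does not belong to $I_m$. The ideals $I_m$ therefore form an infinite antichain. This cannot happen in a better quasi-order, whose downward-closed sets are well quasi-ordered by inclusion. ∎

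## 6 Conclusion and further work

For the subword ordering, the Valk-Jantzen lemma follows from Angluin's algorithm. We have shown that the two come apart in general well quasi-ordered monoids. Learning from regular queries is possible for every well presentation, while learning from ideal queries can be impossible. Well presentations are also as hard to recognize as computable well-orders, even though all their upward-closed sets are regular and their closures are computable.

Two questions remain open.

- Both of our constructions use rules that do not decrease length. Do Theorems 10 and 14 still hold when every rule is strictly length-decreasing?
- By Corollary 5, if a finitely generated quasi-ordered monoid embeds in one with a well presentation, then an automaton for ${\uparrow}w$ is computable from $w$. Is this condition also sufficient, for a finitely generated monoid with a compatible WQO? A positive answer would be an analogue of Higman's embedding theorem for groups.
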